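# The Optimal Trade-off between Regret and Sampling Violations in Distributed Online Bandit Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $I$ agents that each select one of $m$ actions per round to maximize a sequence of monotone submodular functions. Each agent may also sample the value of one set per round, and an infeasible sample counts as a violation. For $I\ge14$ agents, $T\ge m$ rounds and a budget of $V\le T$ violations, we show that the minimax $(1-1/e)$-regret against an adaptive adversary is

$$\min\Big\{\sqrt{mT},\;\; m\,(T/V)^{1/3},\;\; m^{3/2},\;\; 2^I I!\,m\Big\},$$

up to factors polynomial in $I$ and $\log m$. Thus violations can reduce the regret by a polynomial factor, even under a partition matroid. The lower bound holds for all algorithms, including centralized ones with unlimited computation. It is matched by a distributed algorithm that uses its infeasible samples as group tests.

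## 1 Introduction

Many multi-agent coordination tasks amount to maximizing a monotone submodular function under a partition matroid. With polynomially many function evaluations, the ratio $1-1/e$ is attainable [2] and cannot be improved by a constant [3]. Online algorithms are therefore usually measured by their $(1-1/e)$-regret.

Under bandit feedback, methods based on the multi-linear extension evaluate infeasible sets, and no unbiased rounding scheme avoids this in general [4]. The authors of [1] call such evaluations *sampling violations*. Their distributed algorithm has $\mathcal O(T^{8/9})$ regret and $\mathcal O(T^{7/9})$ violations. They also prove an $\Omega(T^{7/9})$ lower bound on the violations, but only for variants of their own Frank–Wolfe scheme. Per-round feasibility is left as future work.

Other results suggest that violations have no value at all. Centralized algorithms that evaluate only feasible sets attain $\widetilde{\mathcal O}(T^{2/3})$ regret for partition matroids [5] and for general matroids [6, 7]. Their regret can be made independent of $T$ at any fixed ratio below $1-1/e$ [7]. In addition, independent-set queries and arbitrary queries give the same optimal polynomial-query ratio over matroids [8]. Infeasible queries are known to help in other models, such as one-way communication [9] or when only bases are feasible [8]. To our knowledge, it has not been shown that they can reduce the regret under a matroid independence constraint.

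This paper shows that they can, and determines by how much. Its contributions are the following.

1. We prove a lower bound on the regret of every algorithm with a given violation budget (Theorem 3). The hard instance comes within $2^{-I}/I!$ of the ratio $1-1/e$, up to a polynomial in $I$, while concealing each optimal action from feasible samples.
2. We introduce *pooled samples*, which attain the matching rate $m(T/V)^{1/3}$ over any connected network (Theorem 2). Within this regime, halving the regret takes about eight times as many violations.
3. We attain the other three terms without any violation (Theorem 1). With logarithmically many agents and a long horizon, the optimal regret is $\widetilde\Theta(m^{3/2})$ without violations and $\widetilde\Theta(m)$ with $T$ violations.

Several ingredients are borrowed. The basic sampling weights and the guessing of one optimal element follow Filmus and Ward [10], and rank-dependent ratios above $1-1/e$ appear in their work on coverage [11]. Such weights give $\sqrt T$ regret in continuous problems [12]. Trading a surplus in the ratio for horizon-independent regret appears in [7, 15]. The lower bound combines a hidden optimum, as in [3], with the change of measure of [15]. The new components are the pooling inequality in Lemma 3 and the construction in Section 5.

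**Notations.** Let $[n]=\{1,\dots,n\}$, $S+a=S\cup\{a\}$ and $S-a=S\setminus\{a\}$. We write $f(X\mid S)=f(S\cup X)-f(S)$ and omit braces around singletons. The vector $\mathbf e_a$ is a unit vector, and $\mathbb 1\{\cdot\}$ is an indicator.

## 2 Problem Statement and Preliminaries

### 2.1 Regret under a Violation Budget

There are $I\ge2$ agents on a connected undirected graph of diameter $d<I$. Neighbors exchange messages after every round. The action sets $\mathcal A_i$ are disjoint and have size $m\ge2$, and their union $\mathcal A$ has size $N=Im$. The feasible family is

$$\mathcal I=\{S\subseteq\mathcal A:\ |S\cap\mathcal A_i|\le1\text{ for all }i\}.$$

A *profile* $o=\{o_1,\dots,o_I\}$ contains one action of each agent, and $o_{-i}=o-o_i$.

In round $t$, an adversary chooses a normalized monotone submodular function $f^t$ that is at most $1$ on $\mathcal I$. This choice may depend on the sets executed and sampled in earlier rounds. Simultaneously, the agents execute $S^t\in\mathcal I$, and each agent $i$ chooses a sample $X_i^t\subseteq\mathcal A$, possibly empty. Agent $i$ then observes $f^t(S^t)$ and $f^t(X_i^t)$. This is the feedback available to the bandit algorithms of [1], with unit budgets. By truncating observations at $1$, we may assume $f^t\le1$ on all sets.

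The regret is

$$\mathcal R_T=\max_{S\in\mathcal I}\ \mathbb E\Big[(1-1/e)\sum_{t=1}^Tf^t(S)-\sum_{t=1}^Tf^t(S^t)\Big].\tag{1}$$

An algorithm has *violation budget* $V$ if $\mathbb E\sum_{t,i}\mathbb 1\{X_i^t\notin\mathcal I\}\le V$ against every adversary. Let $\mathcal R^\star(T,V)$ be the infimum of the worst-case regret over such algorithms. Throughout, $T\ge m$ and $0\le V\le T$, and

$$K=\min\Big\{\sqrt{T/m},\ (T/V)^{1/3},\ \sqrt m,\ 2^II!\Big\}\ge1,\tag{2}$$

with $T/0=\infty$. Our goal is to show that $\mathcal R^\star(T,V)$ is approximately $mK$.

**Remark 1.** The quantity (1) is often called pseudo-regret. For a sequence fixed in advance, it equals the expected regret in [1]. Moving the maximum inside the expectation can only increase it, so our lower bound also covers that definition.

### 2.2 Tracking the Expert with the Log-Barrier

For a positive probability vector $x$ and a vector $\xi$ with $\|\xi\|_\infty\le1/2$, define $x'=\mathsf{LB}(x,\xi)$ by

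$$\frac1{x'(a)}=\frac{1-\xi(a)}{x(a)}+\nu,$$

where $\nu$ is the unique number that makes $x'$ a positive probability vector. This is mirror descent with the log-barrier [13, 14], and the following guarantee is standard.

**Lemma 1.** Let $x^1$ be uniform on $k$ actions and $x^{t+1}=\mathsf{LB}(x^t,\xi^t)$. For an action $a^\star$ and $\epsilon\in(0,1/2]$, let $p=(1-\epsilon)\mathbf e_{a^\star}+\epsilon\mathbf 1/k$. Then

$$\sum_t\sum_a\big(p(a)-x^t(a)\big)\frac{\xi^t(a)}{x^t(a)}\le k\ln\frac1\epsilon+\sum_t\|\xi^t\|_2^2 .$$

*Proof.* See Appendix I-A.

## 3 Algorithm with Feasible Samples

### 3.1 Distributed Online Algorithm

Agent $i$ maintains a distribution $x_i$ on $\mathcal A_i$. Let $Y_i\sim x_i$ be independent draws, and let $Y_P=\{Y_i:i\in P\}$ for $P\subseteq[I]$. With $B_z(P)=z^{|P|}(1-z)^{I-|P|}$, define

$$\lambda(P)=\int_0^1e^{z-1}B_z(P)\,dz+\theta_0\int_{-\infty}^0e^zB_z(P)\,dz,\qquad \theta_0=\frac1{15\cdot2^I(I+1)!}.$$

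Lemma 2 shows that these weights are positive and sum to $\Lambda:=1-1/e+\theta_0\le2/3$.

> **Algorithm 1** (parameters $\epsilon,\rho\in(0,1/2]$). Every $x_i$ starts uniform. In each round, agent $i$ does the following.
>
> 1. Execute an action drawn from $x_i$.
> 2. Select each $P\subseteq[I]$ with probability $\rho\lambda(P)$, and select nothing with the remaining probability.
> 3. If $P$ is selected, make fresh draws, sample $r=f^t(Y_{P+i})$, and set $\xi=\epsilon r\,\mathbf e_{Y_i}$. Otherwise set $\xi=0$.
> 4. Update $x_i\leftarrow\mathsf{LB}(x_i,\xi)$ and relay it through the network.

All samples are feasible. An update takes at most $d$ rounds to reach every agent. We therefore run $d$ separate threads, one for each residue of $t$ modulo $d$, as in [16]. Within a thread, all agents know the current distributions.

### 3.2 Regret Analysis

Fix a monotone submodular $f:2^{\mathcal A}\to[0,1]$, not necessarily normalized, and a profile $o$. Define

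$$h=\mathbb Ef(Y_{[I]}),\qquad G_i(a)=\sum_P\lambda(P)\,\mathbb Ef(Y_{P-i}+a),$$

$$s(P)=\mathbb E\Big[f(Y_P)+\sum_if(o_i\mid Y_{P-i})\Big]-f(o),\qquad \Sigma=\sum_P\lambda(P)s(P).$$

**Lemma 2.** The following statements hold.

i) $\lambda(P)\ge\big(2e(I+1)\binom I{|P|}\big)^{-1}$ and $\sum_P\lambda(P)=\Lambda$.

ii) $s(P)\ge0$, $\langle x_i,G_i\rangle\le h$, and

$$\Lambda f(o)+(1-\Lambda)f(\emptyset)+\Sigma=h+\sum_i\langle\mathbf e_{o_i}-x_i,G_i\rangle.\tag{3}$$

*Proof.* See Appendix I-B.

Lemmas 1 and 2 give the terms $\sqrt{mT}$ and $2^II!\,m$. The term $m^{3/2}$ comes from occasionally following a copy of Algorithm 1 in which one action is fixed.

**Theorem 1.** There is a distributed algorithm that never samples an infeasible set and satisfies

$$\mathcal R_T=\mathcal O\Big(I^5\ln N\cdot\min\big\{\sqrt{mT},\ m^{3/2},\ 2^II!\,m\big\}\Big).$$

*Proof.* See Appendix I-C.

## 4 Algorithm with Pooled Samples

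### 4.1 Pooling

Theorem 1 discards the slack $\Sigma$ in (3). Suppose this slack is small. Then a typical draw of agent $i$ adds almost nothing to $o_{-i}$, and neither does a union of many such draws. Hence $o_i$ keeps a large marginal value with respect to this union. One infeasible sample can therefore test many candidates for $o_i$ at once, as in group testing [17].

Fix an integer $n\ge4I$ and set $\theta=1/(18I^2n)$. The *pool* $Q_i\subseteq\mathcal A_i$ contains each action $a$ independently with probability $\pi_i(a)=\min\{1,nx_i(a)\}$.

> **Algorithm 2** (parameters $n$ and $v\in(0,1/2]$). Run Algorithm 1 with $\rho=1/2$ and $\epsilon=\theta/(4I)$. Add to Step 2 one more outcome, of probability $v$. On this outcome, agent $i$ samples $r=f^t(Q_i)$ and sets
> $$\xi(a)=\frac{\epsilon\rho\theta}{vn}\;r\,\big(\mathbb 1\{a\in Q_i\}-\pi_i(a)\big),\qquad a\in\mathcal A_i .$$

### 4.2 Regret Analysis

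Let $H_i(a)=\mathbb Ef(a\mid Q_i)$ and $\beta_i=\mathbb Ef(Q_i)$. The next lemma adds a surplus $\theta/2$ to the ratio. For small pools this surplus is inverse polynomial in $I$, whereas $\theta_0$ is factorially small.

**Lemma 3.** If $f$ is also normalized, then every profile $o$ satisfies

$$\Big(\Lambda+\frac\theta2\Big)f(o)\le h+\sum_i\langle\mathbf e_{o_i}-x_i,\;G_i+\theta H_i\rangle-\frac\theta{4I}\sum_i\beta_i .$$

*Proof.* See Appendix II-A.

The final negative term pays for the variance of the pooled samples.

**Theorem 2.** There is a distributed algorithm with violation budget $V$ and

$$\mathcal R_T=\mathcal O\big(I^6\ln N\cdot mK\big).$$

*Proof.* See Appendix II-B.

## 5 Lower Bound for Every Violation Budget

### 5.1 A Function with a Hidden Profile

Assume $I\ge14$. Put $M=I-1$ and relabel the agents as $0,1,\dots,M$. A set $S$ is summarized by $z(S)\in\mathcal B:=[0,2]\times[0,1]^{M-1}$, where

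$$z_1(S)=\mathbb 1\{S\cap\mathcal A_0\ne\emptyset\}+\mathbb 1\{S\cap\mathcal A_1\ne\emptyset\},\qquad z_i(S)=\mathbb 1\{S\cap\mathcal A_i\ne\emptyset\}\quad(i\ge2).$$

For $z\in\mathcal B$, let $y_i=1/2-z_i$. Write $E_k$ for the $k$-th elementary symmetric polynomial and $(M)_k=M!/(M-k)!$. For distinct $i,l\in[M]$ and $J\subseteq[M]$, define

$$u(z)=\sum_{k=0}^{M-2}\frac{E_k(y)}{(M)_k},\qquad \psi_{il}(z)=\frac2{M!}\Big(12\cdot2^{-M}-\prod_{k\ne i,l}y_k\Big),$$

$$w(z,J)=u(z)-\sum_{i\in J}\partial_iu(z)+\sum_{\{i,l\}\subseteq J}\psi_{il}(z),\qquad \partial_i:=\frac{\partial}{\partial y_i}=-\frac\partial{\partial z_i}.$$

On the diagonal $z=\zeta\mathbf 1$, the function $u$ is a Taylor polynomial of $e^{1/2-\zeta}$ about $\zeta=1/2$. Its remainder accounts for the factor $2^II!$. Set

$$\sigma=\frac{12\cdot2^{-M}}{(M-2)!},\qquad b=\frac1{12M}.$$

Given a profile $o$, whose actions we call *hidden*, let $J(S)$ be the support of $z(S\cap o)$. Define

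$$g_o(S)=u(\mathbf 0)-w\big(z(S\setminus o),J(S)\big)+b\,\mathbb 1\{o_0,o_1\in S\},\qquad g_*(S)=u(\mathbf 0)-u(z(S)).$$

**Lemma 4.** The following statements hold.

i) $g_o$ and $g_*$ are normalized, monotone, submodular, and smaller than $2$.

ii) $g_o(S)=g_*(S)$ if $S\cap o=\emptyset$, and also if $S\in\mathcal I$ and $|S\cap o|=1$.

iii) $g_o(o-o_0)=g_o(o-o_1)=u(\mathbf 0)-\sigma$, and $g_o(o)=u(\mathbf 0)-\sigma+b$.

iv) $0\le\partial_iu\le2/M$ on $\mathcal B$, and $u(\mathbf 0)/e-u(\mathbf 1)\le\sigma$.

*Proof.* See Appendix III-A.

### 5.2 The Regret Lower Bound

The adversary gives the hidden profile a small statistical advantage $\varepsilon$ by switching actions of agents $0$ and $1$ off at random. Ignoring powers of $I$, feasible samples need $m/\varepsilon^2$ informative rounds to detect this advantage. These rounds incur regret $m/\varepsilon$.

The informative rounds are scattered over the horizon, and the objective is made constant on sets larger than $1/\varepsilon$. Violations can then find a hidden action only if

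$$V\cdot\frac m{\varepsilon^2T}\cdot\frac1{\varepsilon m}\gtrsim1,$$

which explains the cube root.

**Theorem 3.** Let $I\ge14$. Every algorithm with violation budget $V$, even a centralized one that sees all observations, has an adversary against which

$$\mathcal R_T\ge\frac{mK}{10^9I^9}-2 .$$

*Proof.* See Appendix III-B.

**Remark 2.** Fix $I$ and $m$. If $V=o(T)$, the second term in (2) is inactive for all large $T$. Thus any sublinear budget, including the $\mathcal O(T^{7/9})$ budget of [1], eventually gives the same minimax rate as a zero budget, up to the factors between Theorems 1 and 3.

## 6 Example

Let $I=\lceil\log_2m\rceil$ and $T=m^2$, with $m\to\infty$. Powers of $I$ are then polylogarithmic, and Theorems 2 and 3 give the following rates.

| Violation budget | Minimax regret |
|---|---|
| $0\le V\le T^{1/4}$ | $\widetilde\Theta(T^{3/4})$ |
| $T^{1/4}\le V\le T$ | $\widetilde\Theta(T^{5/6}V^{-1/3})$ |
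| $V=T$ | $\widetilde\Theta(T^{1/2})$ |

In this example, regret $\widetilde{\mathcal O}(\sqrt T)$ is attainable, but only with $\widetilde\Omega(T)$ violations.

## 7 Conclusion

This paper determined the minimax $(1-1/e)$-regret as a function of the violation budget, up to factors polynomial in the number of agents and logarithmic in the number of actions. Feasible samples suffice for bounded regret, while violations lower its size according to a cube-root law. We have not optimized the powers of $I$. The lower bound uses adaptivity only to switch the rewards off once the hidden profile is at risk. Whether the same rates are optimal against oblivious adversaries remains open.

## References

[1] B. Du, C. Liu, D. Zhu, L. Ye, and D. Sun. Distributed online bandit submodular maximization with bounded sampling violations. arXiv:2607.00680.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

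[3] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

[4] M. Zhang, L. Chen, H. Hassani, and A. Karbasi. Online continuous submodular maximization: From full-information to bandit feedback. *NeurIPS*, 2019.

[5] Z. Wan, J. Zhang, W. Chen, X. Sun, and Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. *ICML*, 2023.

[6] Z. Wan and Z. Zhang. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627.

[7] C. J. Quinn and V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.

[8] M. Pedramfar and V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

[9] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *STOC*, 2020.

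[10] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[11] Y. Filmus and J. Ward. The power of local search: Maximum coverage over a matroid. *STACS*, 2012.

[12] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

[13] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. *NeurIPS*, 2016.

[14] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

[15] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[16] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

[17] R. Dorfman. The detection of defective members of large populations. *Ann. Math. Statist.*, 1943.

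## Appendix I: Proofs Pertaining to Algorithm 1

### A. Proof of Lemma 1

Let $D(x)=\sum_a\big[p(a)/x(a)-1-\ln(p(a)/x(a))\big]\ge0$. For one update $x'=\mathsf{LB}(x,\xi)$, put $q(a)=x'(a)/x(a)$. Multiplying the update equation by $x'(a)$ and summing gives $\nu=\sum_a[1-(1-\xi(a))q(a)]$. Hence

$$\begin{aligned}D(x)-D(x')&=\sum_a\frac{p(a)\xi(a)}{x(a)}+\sum_a\big[(1-\xi(a))q(a)-1-\ln q(a)\big]\\&\ge\sum_a\frac{p(a)\xi(a)}{x(a)}+\sum_a\ln(1-\xi(a)).\end{aligned}$$

Use $\ln(1-\xi(a))\ge-\xi(a)-\xi(a)^2$ and sum over $t$. The claim follows because $D(x^1)=-\sum_a\ln(kp(a))\le k\ln(1/\epsilon)$. ∎

### B. Proof of Lemma 2

Since $\sum_PB_z(P)=1$ for every real $z$, the total weight is $\Lambda$. By the beta integral, the first term of $\lambda(P)$ is at least $\big(e(I+1)\binom I{|P|}\big)^{-1}$. The second term has absolute value at most

$$\theta_0\int_0^\infty e^{-z}(1+z)^I\,dz\le\theta_0\,e\,I!\le\frac1{2e(I+1)2^I}.$$

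This proves i).

Monotonicity and submodularity give

$$f(o)\le f(Y_P)+\sum_if(o_i\mid Y_P)\le f(Y_P)+\sum_if(o_i\mid Y_{P-i}),$$

so $s(P)\ge0$. Also $\langle x_i,G_i\rangle=\sum_P\lambda(P)\mathbb Ef(Y_{P+i})\le h$.

Let $L(P)=\mathbb E\big[f(Y_P)+\sum_if(Y_i\mid Y_{P-i})\big]$. By the definitions,

$$\Lambda f(o)+\Sigma=\sum_P\lambda(P)L(P)+\sum_i\langle\mathbf e_{o_i}-x_i,G_i\rangle .$$

The polynomial $F(z)=\sum_PB_z(P)\mathbb Ef(Y_P)$ satisfies $F(z)+F'(z)=\sum_PB_z(P)L(P)$. Integrating $(e^zF)'$ over the two intervals gives

$$\sum_P\lambda(P)L(P)=F(1)-F(0)/e+\theta_0F(0)=h-(1-\Lambda)f(\emptyset).$$

This proves (3). ∎

### C. Proof of Theorem 1

We analyze one thread. Summing over threads costs a factor of at most $d<I$. Fix a comparator $o$, which we may take to be a profile by monotonicity. Write $\mathrm{OPT}=\mathbb E\sum_tf^t(o)$ and $\mathrm{ALG}=\mathbb E\sum_th^t$. Let $\mathbb E_t$ condition on the past and on $f^t$.

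**Basic guarantee.** Since $r^2\le r$, the update of agent $i$ satisfies

$$\mathbb E_t\,\xi(a)=\epsilon\rho\,x_i^t(a)G_i^t(a),\qquad \mathbb E_t\|\xi\|_2^2\le\epsilon^2\rho\,h^t.\tag{4}$$

Let $p_i=(1-\epsilon)\mathbf e_{o_i}+\epsilon\mathbf 1/m$. Lemma 1 yields

$$\mathbb E\sum_t\langle p_i-x_i^t,G_i^t\rangle\le\frac{m\ln(1/\epsilon)}{\epsilon\rho}+\epsilon\,\mathrm{ALG}.$$

Drop $\Sigma$ from (3), and average over a profile drawn from $\prod_ip_i$. This profile equals $o$ with probability at least $1-I\epsilon$. Summing over rounds and using $(1-I\epsilon)/(1+I\epsilon)\ge1-2I\epsilon$, we obtain

$$\mathrm{ALG}\ge(1-2I\epsilon)\Big[\Lambda\,\mathrm{OPT}+(1-\Lambda)\,\mathbb E\sum_tf^t(\emptyset)\Big]-\frac{Im\ln(1/\epsilon)}{\epsilon\rho}.\tag{5}$$

This derivation does not require the functions to be normalized or the proposed actions to be executed.

Let $K_0=\min\{\sqrt{T/m},\sqrt m,2^II!\}$. In each case below, $\ln(1/\epsilon)=\mathcal O(\ln N)$ because $K_0\le\sqrt m$.

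**Case i): $K_0=\sqrt{T/m}$.** Take $\rho=1/2$ and $\epsilon=1/(2K_0)$. Since $\mathrm{OPT}\le T=mK_0^2$, inequality (5) gives regret $\mathcal O(ImK_0\ln N)$.

**Case ii): $K_0=2^II!$.** Take $\rho=1/2$ and $\epsilon=\theta_0/(2I)$. Then $(1-2I\epsilon)\Lambda\ge1-1/e$, and the regret is $\mathcal O(I^3mK_0\ln N)$.

**Case iii): $K_0=\sqrt m$.** Put $\omega=m^{-1/2}$ and $\epsilon'=1/(24I^2)$. The agents maintain three components.

- A *base run* of Algorithm 1 uses $\rho=1/3$ and $\epsilon=\omega/(12I^2)$.
- For every agent $j$ and action $c\in\mathcal A_j$, a *copy* runs Algorithm 1 on $f_c^t(S)=f^t((S\setminus\mathcal A_j)+c)$, with parameters $\epsilon'$ and $\rho=1/(3N)$. Whenever it samples or proposes $S$, the feasible set $(S\setminus\mathcal A_j)+c$ is used.
- Agent $1$ keeps a *master* distribution over the $N$ copies, initially uniform. With probability $1/3$, it draws a copy $c$ from this distribution and samples the value $r$ of a fresh proposal of that copy. It then applies $\mathsf{LB}$ with $\xi=\epsilon'r\,\mathbf e_c$.

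For each agent, these sampling probabilities sum to at most one, so one sample per round suffices.

With probability $1-\omega$, the agents execute the proposal of the base run. Otherwise they execute the proposal of a copy drawn from the master. Agent $1$ makes this choice after the thread's previous round and relays it. The choice affects no set in the meantime, so it may be treated as drawn in the current round.

Let $\mathrm{ALG}_0$, $\mathrm{ALG}_c$ and $\mathrm{ALG}_{\rm mas}$ be the expected total values of the respective proposals. By subadditivity, some $c\in o$ has $\mathbb E\sum_tf^t(c)\ge\mathrm{OPT}/I$. For this copy, $f_c^t(o)=f^t(o)$ and $f_c^t(\emptyset)=f^t(c)$. As $1-\Lambda\ge1/3$, inequality (5) gives

$$\mathrm{ALG}_c\ge\Big(\Lambda+\frac1{3I}-2I\epsilon'\Big)\mathrm{OPT}-\mathcal O(I^4m^2\ln N).$$

Lemma 1 applied to the master gives

$$(1-\epsilon')\mathrm{ALG}_c\le(1+\epsilon')\mathrm{ALG}_{\rm mas}+3N\ln(1/\epsilon')/\epsilon'.$$

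Since $2(I+1)\epsilon'\le1/(6I)$, it follows that

$$\mathrm{ALG}_{\rm mas}\ge\Big(\Lambda+\frac1{6I}\Big)\mathrm{OPT}-\mathcal O(I^4m^2\ln N).$$

For the base run, (5) gives

$$\mathrm{ALG}_0\ge\Big(\Lambda-\frac\omega{6I}\Big)\mathrm{OPT}-\mathcal O(I^3m^{3/2}\ln N).$$

The expected reward $(1-\omega)\mathrm{ALG}_0+\omega\,\mathrm{ALG}_{\rm mas}$ is therefore at least $\Lambda\,\mathrm{OPT}-\mathcal O(I^4m^{3/2}\ln N)$. ∎

## Appendix II: Proofs Pertaining to Algorithm 2

### A. Proof of Lemma 3

Let $\delta_i=\mathbb Ef(Y_i\mid o_{-i})\ge0$. Submodularity gives

$$f(Y_i)+\sum_{l\ne i}f(o_l\mid Y_i)\ge f(o_{-i}+Y_i),\qquad f(o)\le f(o_{-i})+f(o_i).$$

Thus $s(\{i\})\ge\delta_i$. Since $2eI(I+1)\le9I^2$, Lemma 2 implies

$$I\,s(\emptyset)+\sum_i\delta_i\le9I^2\,\Sigma.\tag{6}$$

Moreover, $f(o_i\mid o_{-i})\ge f(o)-\sum_{l\ne i}f(o_l)=f(o_i)-s(\emptyset)$. Summing over $i$ gives

$$\sum_if(o_i\mid o_{-i})\ge f(o)-I\,s(\emptyset).\tag{7}$$

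Next, $\mathbb Ef(Q_i\mid o_{-i})\le\sum_a\pi_i(a)f(a\mid o_{-i})\le n\delta_i$. We also have

$$f(o_i\mid Q_i)\ge f(o_i\mid o_{-i}\cup Q_i)\ge f(o_i\mid o_{-i})-f(Q_i\mid o_{-i})$$

and $f(Q_i)\le f(o)+f(Q_i\mid o_{-i})$. Taking expectations yields

$$H_i(o_i)\ge f(o_i\mid o_{-i})-n\delta_i,\qquad\beta_i\le f(o)+n\delta_i.\tag{8}$$

If $\pi_i(a)=1$, then $H_i(a)=0$. Hence $\pi_i(a)H_i(a)=nx_i(a)H_i(a)$ for every $a$, and

$$n\langle x_i,H_i\rangle=\sum_a\pi_i(a)H_i(a)\le\mathbb E\sum_{a\in Q_i}f(a\mid Q_i-a)\le\beta_i.\tag{9}$$

By (8), (9) and $n\ge4I$,

$$\langle\mathbf e_{o_i}-x_i,H_i\rangle-\frac{\beta_i}{4I}\ge H_i(o_i)-\frac{\beta_i}{2I}\ge f(o_i\mid o_{-i})-\frac{f(o)}{2I}-2n\delta_i .$$

By (6) and (7), the sum of the right-hand side over $i$ is at least $f(o)/2-18I^2n\Sigma=f(o)/2-\Sigma/\theta$. Multiplying by $\theta$ and adding (3) proves the lemma. ∎

### B. Proof of Theorem 2

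If $K<(T/V)^{1/3}$, Theorem 1 applies. Otherwise run Algorithm 2 with $n=\lceil4IK\rceil$ and $v=V/(IT)\le1/2$. Only pools can be infeasible, so the expected number of violations is at most $IvT=V$.

Since $vn^3\ge64I^2$, we have $2\theta^2\le vn$. In particular, $\|\xi\|_\infty\le1/2$.

Fix a round and an agent, and omit their indices. Independence of the pool memberships gives

$$\mathbb E\big[f(Q)\mathbb 1\{a\in Q\}\big]=\pi(a)\big(\beta+H(a)\big).$$

The pooled outcome therefore contributes $\epsilon\rho\theta\,\pi(a)H(a)/n=\epsilon\rho\theta\,x(a)H(a)$ to $\mathbb E_t\xi(a)$.

For the second moment, use $r^2\le r$, the bound $(\mathbb 1\{a\in Q\}-\pi(a))^2\le\mathbb 1\{a\in Q\}+\pi(a)$, and (9). The pooled contribution to $\mathbb E_t\|\xi\|_2^2$ is at most

$$\frac{(\epsilon\rho\theta)^2}{vn^2}\sum_a\pi(a)\big(2\beta+H(a)\big)\le\frac{3(\epsilon\rho\theta)^2}{vn}\,\beta\le\epsilon^2\rho\,\beta .$$

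The feasible and pooled outcomes are mutually exclusive, so these contributions add to those in (4). In the notation of Appendix I-C, Lemma 1 gives

$$\mathbb E\sum_t\langle p_i-x_i^t,G_i^t+\theta H_i^t\rangle\le\frac{2m\ln(1/\epsilon)}\epsilon+\epsilon\,\mathrm{ALG}+\epsilon\,\mathbb E\sum_t\beta_i^t .$$

Average Lemma 3 over a profile drawn from $\prod_ip_i$ and sum over the thread. The terms $\beta_i^t$ cancel because $\epsilon=\theta/(4I)$. As in (5),

$$\mathrm{ALG}\ge(1-2I\epsilon)\Big(\Lambda+\frac\theta2\Big)\mathrm{OPT}-\frac{2Im\ln(1/\epsilon)}\epsilon .$$

The coefficient of $\mathrm{OPT}$ is at least $\Lambda$, since $2I\epsilon=\theta/2$. Finally, $1/\epsilon=72I^3n\le360I^4K$ and $K\le\sqrt m$. Each of the $d<I$ threads thus has regret $\mathcal O(I^5mK\ln N)$. ∎

## Appendix III: Proofs Pertaining to the Lower Bound

### A. Proof of Lemma 4

**Derivatives.** The functions $u$, $\psi_{il}$ and $w(\cdot,J)$ are affine in each coordinate. For $C\subseteq[M]$ with $|C|=j\le3$, let $\partial_C=\prod_{i\in C}\partial_i$. Then

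$$(M)_j\,\partial_Cu=\sum_{k=0}^{M-2-j}\frac{E_k(y_{-C})}{(M-j)_k}.$$

On $\mathcal B$, the mean of $|y_i|$ over $i\notin C$ is at most $1/2+1/(M-3)\le0.6$. By Maclaurin's inequality, the $k$-th term has absolute value at most $0.6^k/k!$. Since $e^{0.6}-1<5/6$,

$$1/6\le(M)_j\,\partial_Cu\le2.\tag{10}$$

Also $u(\mathbf 0)\le e^{1/2}$, and the alternating series bound gives

$$u(\mathbf 1)\ge e^{-1/2}-2^{1-M}/(M-1)!\ge e^{-1/2}-\sigma.$$

This proves iv).

For $c\in[0,1]^M$, define $\phi_{i,c}=\partial_iu-\sum_{l\ne i}c_l\psi_{il}$, which does not depend on $z_i$. On $\mathcal B$, a product of $k$ distinct coordinates of $y$ has absolute value at most $3\cdot2^{-k}$. Hence $\psi_{il}\ge0$, and $|\partial_C\psi_{il}|\le2/M!$ whenever $|C|\le2$. For such $C$ with $i\notin C$, inequality (10) and $M\ge13$ give

$$\partial_C\phi_{i,c}\ge\frac1{6M^{|C|+1}}-\frac2{(M-1)!}\ge\frac1{12M^{|C|+1}}.\tag{11}$$

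Thus $\phi_{i,c}\ge b$, it is nonincreasing in $z$, and its mixed second derivatives are nonnegative.

**Two representations.** From $\sum_i\partial_iE_k=(M-k+1)E_{k-1}$ we get $u-\sum_i\partial_iu=2E_{M-2}(y)/M!$. Consequently,

$$w(z,[M])=\sigma\qquad\text{for all }z\in\mathcal B,\tag{12}$$

which proves iii). The definition of $w$ and (12) give

$$w(z,J)-w(z,J+i)=\phi_{i,\mathbf 1_J}(z)\quad(i\notin J),\qquad w(z,J)=\sigma+\sum_{i\notin J}\phi_{i,c}(z),\tag{13}$$

where $\mathbf 1_J$ is the indicator vector of $J$, and $c_l=1$ for $l\in J$ and $c_l=1/2$ otherwise.

**Monotonicity and submodularity.** It suffices to show that all marginals are nonnegative and that, for each pair of actions, adding one does not increase the marginal of the other. The latter condition is symmetric in the pair.

For $i\ge2$, the marginal of $o_i$ is $\phi_{i,\mathbf 1_J}(z)$. It is positive and nonincreasing in both $z$ and $J$. The marginal of $o_0$ is $\phi_{1,\mathbf 1_J}(z)\ge b$ while $o_1$ is absent, and equals $b$ once $o_1$ is present. The same holds with $o_0$ and $o_1$ exchanged. This covers every pair containing a hidden action.

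Adding a non-hidden action either raises one coordinate $z_k$ by one or leaves $z$ unchanged. If it leaves $z$ unchanged at a set, it does so at every superset. Its marginal is $\partial_kw(z,J)$ in the first case and zero in the second. By (11) and (13), $\partial_kw$ is nonnegative and nonincreasing in $z$. This covers the remaining pairs, and the case $J=\emptyset$ covers $g_*$.

Both functions vanish at $\emptyset$. Since $w\ge\sigma$, both are at most $e^{1/2}+b<2$. This proves i).

**Agreement.** If $S\cap o=\emptyset$, then $J(S)=\emptyset$ and the two definitions coincide. Suppose $S$ is feasible and contains exactly one hidden action, with $J(S)=\{i\}$. Put $z=z(S\setminus o)$. Feasibility gives $z(S)=z+\mathbf e_i$, and $w(z,\{i\})=u(z)-\partial_iu(z)=u(z+\mathbf e_i)$. This proves ii). ∎

### B. Proof of Theorem 3

If $m<2000$, the claimed bound is negative and the zero functions suffice. Assume $m\ge2000$, and set

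$$\varepsilon=\max\Big\{\frac1{4K},\ \frac{16\sigma}b\Big\},\qquad \ell=\frac m{1000I^4\varepsilon^2},\qquad\mu=\frac{\varepsilon b}{8I}.$$

We have $16\sigma/b\le4608I^4/(2^II!)\le1/4$. Together with (2), this gives

$$\varepsilon\le\min\Big\{\frac14,\frac{4608I^4}K\Big\},\qquad \varepsilon^{-2}\le16\min\{T/m,\ m\},\qquad V\varepsilon^{-3}\le64T.\tag{14}$$

In particular, $\ell\le T$.

**The adversary.** Draw $o$ uniformly among the profiles. Each round is independently *active* with probability $\ell/T$, and $f^t=0$ in inactive rounds. In an active round, draw a fresh set $\mathcal L^t$ of *live* actions as follows.

- All actions of agents $2,\dots,M$ are live.
- Each non-hidden action of agents $0$ and $1$ is independently live with probability $1/2$.
- Independently of these, $\mathcal L^t\cap\{o_0,o_1\}$ equals $\{o_0\}$, $\{o_1\}$ or $\{o_0,o_1\}$ with probabilities $1/2-\varepsilon$, $1/2-\varepsilon$ and $2\varepsilon$.

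Each of $o_0$ and $o_1$ is thus live with probability $1/2+\varepsilon$. The objective is

$$f^t(S)=\tfrac13\min\big\{3,\ g_o(S\cap\mathcal L^t)+\mu|S|\big\},$$

which is admissible by Lemma 4. Call a set *small* if its size is less than $3/\mu$. Every set that is not small has value $1$. Feasible sets are small, and the truncation does not affect them.

Let $\iota_t=\mathbb 1\{S^t\cap\{o_0,o_1\}\ne\emptyset\}$. An active round $t$ is *critical* if at least one of the following holds.

(a) A small infeasible sample contains a hidden action.

(b) The feasible sets among $S^t$ and the $I$ samples together contain at least two hidden actions.

(c) It is the $\lceil\ell/100\rceil$-th active round with $\iota_t=1$.

Let $\tau$ be the first critical round, with $\tau=\infty$ if there is none. The adversary sets $f^t=0$ for all $t>\tau$.

**Step 1: the reference run.** Consider a reference adversary that uses $g_*$ in place of $g_o$, makes every action of agents $0$ and $1$ independently live with probability $1/2$, and never stops. It is admissible, so the violation budget applies to it.

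The reference run is independent of $o$, and we define $\tau$ in it by the same rule. The activity of a round is independent of the sets chosen in that round. Averaging over $o$ and using (14), the probabilities that (a), (b) and (c) ever occur are at most, respectively,

$$\frac{\ell V}T\cdot\frac3{\mu m}\le\frac{288\cdot64}{1000I^2}<0.1,\qquad \ell\binom I2\frac{(I+1)^2}{m^2}\le0.016,\qquad\frac{2\ell/m}{\ell/100}\le0.1.$$

The first two are union bounds, and the third is Markov's inequality.

**Step 2: change of measure.** Fix $o$. In either run, record the random seed of the algorithm and the activity indicators through round $\min\{\tau,T\}$. For each active round $t<\tau$, also record which actions in the small sets used in that round are live.

By Lemma 4 ii), all feedback before $\tau$ is the same function of this record in both runs. Hence the sets chosen through round $\tau$, and the event $\{\tau<\infty\}$, are also the same functions of the record.

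In an active round before $\tau$, at most one hidden action is recorded, and it lies in a feasible set. The conditional laws of the two records differ only when this action is $o_0$ or $o_1$. In that case the divergence from the reference law to the real law is

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac12+\varepsilon)\big)=-\tfrac12\ln(1-4\varepsilon^2)\le4\varepsilon^2 .$$

In the reference run, the expected number of such rounds, averaged over $o$, is at most $2(I+1)\ell/m$. By the chain rule, the average divergence between the records is at most $8(I+1)\varepsilon^2\ell/m\le1/50$. Pinsker's and Jensen's inequalities bound their average total variation distance by $0.1$. Together with Step 1, the real run satisfies

$$\mathbb P(\tau=\infty)\ge1/2.\tag{15}$$

**Step 3: regret in one round.** Condition on $o$, the past, the sets chosen in round $t$, and the event that $t$ is active with $t<\tau$. The live set $\mathcal L^t$ still has its original distribution. By Lemma 4 iii),

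$$3\,\mathbb Ef^t(o)\ge u(\mathbf 0)-\sigma+2\varepsilon b .$$

The set $S^t$ contains at most one hidden action, so Lemma 4 ii) applies to $S^t\cap\mathcal L^t$. Only the first coordinate of $z(S^t\cap\mathcal L^t)$ is random, and its mean is at most $1+\varepsilon\iota_t$. Since $u$ is affine in that coordinate, Lemma 4 iv) and $2/M=24b$ give

$$3\,\mathbb Ef^t(S^t)\le u(\mathbf 0)-u(\mathbf 1)+24\varepsilon b\,\iota_t+\mu I .$$

Using $u(\mathbf 0)/e-u(\mathbf 1)\le\sigma\le\varepsilon b/16$ and $\mu I=\varepsilon b/8$, we obtain

$$3\,\mathbb E\big[(1-1/e)f^t(o)-f^t(S^t)\big]\ge2(1-1/e)\varepsilon b-2\sigma-\mu I-24\varepsilon b\,\iota_t\ge\varepsilon b\,(1-24\iota_t).\tag{16}$$

**Step 4: summation.** By (15), the expected number of active rounds $t\le\min\{\tau,T\}$ is

$$\frac\ell T\sum_{t=1}^T\mathbb P(\tau\ge t)\ge\frac\ell2 .$$

By rule (c), at most $\ell/100$ active rounds before $\tau$ have $\iota_t=1$. Round $\tau$ contributes at least $-1$ to the regret against $o$, while inactive and later rounds contribute zero. By (16) and (14), the expected regret against $o$, averaged over $o$, is at least

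$$\frac{\varepsilon b}3\Big(\frac\ell2-1-0.24\,\ell\Big)-1\ \ge\ \frac{\varepsilon b\ell}{12}-2\ =\ \frac m{144000\,MI^4\varepsilon}-2\ \ge\ \frac{mK}{10^9I^9}-2 .$$

Some fixed profile $o$ attains at least this average, and the corresponding adversary proves the theorem. ∎
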